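# Stacked Residual Hybrid Filterbanks: Resonance and a Logarithmic Law for Feature Diversity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A residual hybrid filterbank follows each fixed filter with one learnable filter, initialized as a shortcut plus real Gaussian noise. We ask how many distinct features remain at initialization when each channel stacks $L$ learnable filters, without nonlinearities or channel mixing. We let $L\to\infty$, with a fixed length $T\ge3$, a fixed shortcut strength, and fixed filters supported on positive frequencies. The expected power response of the stack is flat, yet any nonzero shortcut gives it exactly two resonances in $(0,\pi)$. Suppose that the passband contains a resonance and that the fixed filter is Lipschitz and nonzero near each one it contains. Then the rescaled channel converges to a Gaussian times a Weierstrass product over Poisson zeros. Two such channels that share a resonance have a mean squared cosine asymptotic to $C/\log L$, with $C$ explicit. If instead the expected log-gain is largest at a single power-law edge of the passband, with nonzero slope, the limit is a deterministic Cauchy wavelet. Orthogonal fixed filters can then turn into duplicates.**

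***Index Terms*—convolutional neural networks, feature diversity, filterbank analysis, hybrid deep learning, random polynomials.**

## I. Introduction

Hybrid filterbanks combine auditory knowledge with trainable convolutions [2]. To calm their energy fluctuations at initialization, Lostanlen *et al.* [1] add a shortcut to each learnable filter. They show that, as the shortcut grows, the diversity of two channels tends to the cosine distance between their fixed filters. Their model has one learnable layer, whereas shortcuts were invented for deep networks [3]. We ask how much of this diversity survives depth. Formally:

**Definition I.1.** A *stacked residual hybrid filter* of depth $L$ is
$$h=w_L*\dots*w_1*\psi,$$
where the $w_l\sim\mathcal N(\mu\delta,\sigma^2\mathbf I)$ are i.i.d. in $\mathbb R^T$ and $\delta$ is the unit impulse at time zero. The fixed filter $\psi\in\ell^2(\mathbb Z)$ is nonzero, and $\widehat\psi$ is bounded and vanishes on $[-\pi,0)$. Distinct channels have independent weights.

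Throughout, $T\ge3$, $\mu\ge0$ and $\sigma>0$ are fixed, and convolution is on $\mathbb Z$. We view $\widehat h$ as a function on $\mathbb R$ that vanishes outside $[0,\pi]$. A real fixed filter is handled through its positive-frequency part.

The moment calculations of [1], [4] treat a single layer. Analyses of depth, such as [5], [6], treat wide layers that mix their inputs. The closest mathematical results concern powers of one deterministic filter [7], [8]. When its magnitude response has nondegenerate maxima, these powers are asymptotic to sums of Gabor atoms, i.e., Gaussian wave packets. For products of random factors, Tucci and Whiting [9] find the limit law of the log maximum modulus when the roots are uniform on the unit circle. To our knowledge, neither the local shape of a product of independent filters nor the angle between two such products has been determined.

The Gabor limit fails here. The stack has bandwidth $L^{-1/2}$, and a box of that size in the complex frequency plane contains a number of zeros of order one. Nearby zeros therefore survive in the limit. Distant zeros displace the packet by about $\sqrt{\log L}$ times its width, in both time and frequency. This leaves room for about $\log L$ distinct features.

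Section II locates the resonances and describes the limiting shapes. Section III derives the laws of feature diversity. Section IV computes examples, Section V concludes, and Section VI contains the proofs.

## II. Resonances and limiting shapes

**Definition II.1.** For $z\in\mathbb C$, let $\widehat w(z)=\sum_{t=0}^{T-1}w[t]e^{-itz}$. The *log-gain* is $\lambda(z)=\mathbb E\log|\widehat w(z)|$. Its maximizers on $[0,\pi]$ are the *resonances*. At $\omega\in(0,\pi)$, we set
$$\kappa=-\lambda''(\omega),\quad \rho=\frac{\Delta\lambda(\omega)}{2\pi},\quad g=2\partial\lambda(\omega),\quad c=-2\partial^2\lambda(\omega),\tag{1}$$
where primes are derivatives along $\mathbb R$ and $\partial=\frac12(\partial_x-i\partial_y)$.

*Note.* Near $(0,\pi)$, $\widehat w(z)$ is a nondegenerate planar Gaussian, so $\lambda$ is smooth. We have $\operatorname{Re}g=\lambda'$ and $\operatorname{Re}c=\kappa+\pi\rho$. The number $\rho$ is the mean density of zeros of $\widehat w$. By the Kac–Rice formula [10], it equals the density of $\widehat w(\omega)$ at $0$ times $\mathbb E[|\widehat w'(\omega)|^2\mid\widehat w(\omega)=0]$. It is positive because the filter $(1,-2\cos\omega,1)$ has a simple zero at $\omega$.

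**Theorem II.2.** *If $\mu=0$, the resonances are $j\pi/T$ for $0<j<T$. If $\mu>0$, there are exactly two, $\omega_*$ and $\pi-\omega_*$, with $0<\omega_*<\pi/T$. In both cases, $\kappa>0$ at every resonance, and $\lambda'>0$ between $0$ and the first resonance.*

*Note.* The mean power $\mathbb E|\widehat w(\omega)|^2=\mu^2+\sigma^2T$ is flat. The log-gain varies because the weights are real.

**Definition II.3.** Let $\Omega_\psi$ be the set of maximizers of $\lambda$ on the support of $\widehat\psi$.

- $\psi$ is of *peak type* if every $\omega\in\Omega_\psi$ lies in $(0,\pi)$, satisfies $\lambda'(\omega)=0<\kappa$, and has a neighborhood on which $\widehat\psi$ is Lipschitz and nonzero. Then $\Omega_\psi$ is finite. We write $q_\omega$ for the probability that coordinate $\omega$ is the largest in a centered Gaussian vector with the covariance of $(\log|\widehat w(\omega')|)_{\omega'\in\Omega_\psi}$.
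- $\psi$ is of *edge type* $(a,\nu)$ if $\Omega_\psi=\{a\}\subset(0,\pi)$, $\lambda'(a)\ne0$, and $\widehat\psi(\omega)\sim K|\omega-a|^\nu$ as $\omega\to a$ from the side where $\lambda<\lambda(a)$. Here $K\ne0$ and $\nu\ge0$.

*Note.* By Theorem II.2, the positive-frequency part of any finite filter that does not vanish at the resonances is of peak type. A passband ending below the first resonance, with a power-law upper edge, is of edge type.

**Definition II.4.** Given $\omega\in(0,\pi)$ with $\kappa>0$, let $\Xi$ be a Poisson process of intensity $\rho$ in $\mathbb C$. Set
$$F_\Xi(u)=e^{-cu^2/2}\lim_{r\to\infty}\prod_{\xi\in\Xi,\,|\xi|<r}\Big(1-\frac u\xi\Big)e^{u/\xi},\tag{2}$$
$$Z(\Xi)=-\operatorname{Re}F_\Xi''(0)\cdot\mathbf 1\{|F_\Xi|\le1\text{ on }\mathbb R\}.$$
The process $\Xi^*$ has density $Z/\kappa$ with respect to the law of $\Xi$. Lemma VI.5 shows that this is a probability density.

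**Theorem II.5.** *Let $\psi$ be of peak type, and let $\varpi$ maximize $|\widehat w_1\cdots\widehat w_L|$ over $\Omega_\psi$. For each $\omega\in\Omega_\psi$, $\mathbb P(\varpi=\omega)\to q_\omega>0$. Conditionally on $\varpi=\omega$, there are random frequencies $\omega_L$, delays $t_L$ and gains $K_L$, on an enlarged probability space, such that*
$$K_L\,e^{it_Lu/\sqrt L}\,\widehat h\big(\omega_L+u/\sqrt L\big)\longrightarrow F_{\Xi^*}(u)\tag{3}$$
*in law in $L^2(\mathbb R)$. Jointly, $\sqrt{L/\log L}\,(\omega_L-\omega)$ converges to an independent $\mathcal N(0,\pi\rho/(2\kappa^2))$ variable.*

*Note.* The limit has infinitely many zeros, so it is almost surely not a Gabor atom.

**Theorem II.6.** *Let $\psi$ be of edge type $(a,\nu)$, and evaluate $g$ at $a$. For suitable random gains $K_L$,*
$$K_L\,\widehat h(a+u/L)\longrightarrow|u|^\nu e^{gu}\,\mathbf 1\{\lambda'(a)u<0\}\tag{4}$$
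*in probability in $L^2(\mathbb R)$.*

*Note.* The limit is the spectrum of a delayed Cauchy wavelet [11], up to reflection.

## III. Feature diversity

Let $h,h'$ be two channels with fixed filters $\psi,\psi'$. Write
$$\cos^2(h,h')=\frac{|\langle h,h'\rangle|^2}{\|h\|^2\|h'\|^2}.$$
The diversity statistic of [1, Theorem III.5] takes the expectations of the numerator and denominator separately. At depth, it reports nearly perfect diversity for every pair.

**Proposition III.1.** For all $\psi,\psi'$, we have $\mathbb E|\langle h,h'\rangle|^2/\mathbb E[\|h\|^2\|h'\|^2]=O(L^{-1/2})$.

The cosine itself behaves differently.

**Theorem III.2.** *If $\psi,\psi'$ are of peak type, with probabilities $q_\omega,q'_\omega$, then*
$$\lim_{L\to\infty}\ \log L\cdot\mathbb E\cos^2(h,h')=\sum_{\omega\in\Omega_\psi\cap\Omega_{\psi'}}q_\omega q'_\omega\,\frac{\kappa(\omega)}{\pi\rho(\omega)}.\tag{5}$$

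*Note.* Let $\Gamma$ be the Gram matrix of $J$ normalized channels with the same $\psi$. As $J\to\infty$, its effective rank $(\operatorname{Tr}\Gamma)^2/\operatorname{Tr}\Gamma^2$ tends to $1/\mathbb E\cos^2$. Thus a stack with $L(T-1)+1$ taps offers only $\Theta(\log L)$ effective features, however many channels are drawn.

**Corollary III.3.** If $\psi,\psi'$ are of edge types $(a,\nu)$ and $(a,\nu')$, then, in probability,
$$\cos^2(h,h')\longrightarrow\frac{\Gamma(\nu+\nu'+1)^2}{\Gamma(2\nu+1)\Gamma(2\nu'+1)},\tag{6}$$
where $\Gamma$ is now Euler's function. The limit is $1$ if $\nu=\nu'$, even when $\psi\perp\psi'$.

## IV. Worked examples

First take $\mu=0$ and $\omega=j\pi/T$. Equation (7) below gives $\kappa=1/(4\sin^2\omega)$. The variable $\widehat w(\omega)$ is circular, and $|\sum_t te^{-2it\omega}|=T/(2\sin\omega)$. Gaussian regression in the Kac–Rice formula then gives $\pi\rho=(T^2-1)/12-\kappa$. Hence
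$$\frac{\kappa}{\pi\rho}=\frac{3}{(T^2-1)\sin^2\omega-3}.$$
For $T=3$, this equals $1$ at both resonances. If peak-type filters $\psi,\psi'$ cover both, all probabilities are $1/2$ by the symmetry $w[t]\mapsto(-1)^tw[t]$. Therefore
$$\mathbb E\cos^2(h,h')\sim\frac1{2\log L}.$$

Now take any $\mu>0$. For peak-type filters covering both resonances, the same symmetry gives $\mathbb E\cos^2\sim\kappa/(2\pi\rho\log L)$, with constants evaluated at $\omega_*$.

Finally, choose $0<a<\omega_*$ and
$$\widehat\psi=\mathbf 1_{[a/2,a]},\qquad\widehat\psi'=\mathbf 1_{[3a/4,a]}-\mathbf 1_{[a/2,3a/4)}.$$
These filters are orthogonal and both of edge type $(a,0)$. Their stacked versions satisfy $\cos^2(h,h')\to1$.

## V. Conclusion

A shortcut of fixed strength does not carry the diversity of the fixed filters through a deep stack. Channels that share a resonance retain logarithmically many effective features. Channels with a common dominant edge and exponent retain one. These results concern linear stacks at initialization, and the two types of Definition II.3 do not exhaust all fixed filters. The limits are not uniform in $\mu/\sigma$, and a strong shortcut may postpone them considerably. The regime where $\mu/\sigma$ grows with $L$ is left open.

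## VI. Lemmata and Proofs

### A. Resonances

Write
$$\theta=(T-1)\omega,\quad r=\frac{\sin T\omega}{T\sin\omega},\quad s=r^2,\quad x=r\cos\theta.$$
Then $r=P(\cos\omega)$ and $\cos\theta=Q(\cos\omega)$ for polynomials $P,Q$ of degree $T-1$. The zeros of $P$ are real and simple, and the largest is $\cos(\pi/T)$. So, on the *main lobe* $[0,\pi/T]$, $s$ decreases from $1$ to $0$, with nonzero derivative in the interior.

**Lemma VI.1.** *On the main lobe, $k=(1-x)/(1-s)$ is a bounded, nondecreasing, concave function of $s$, and $k(0)=1$.*

*Proof.* The critical values of $P$ are real. Hence the inverse branch $y(r)\ge\cos(\pi/T)$, defined for $r\ge0$, continues analytically to the upper half-plane, where it takes nonreal values. The function
$$k=\frac{1-rQ(y(r))}{1-r^2}$$
is analytic on the closed first quadrant, since its singularity at $r=1$ is removable. It is bounded there because $\deg P=\deg Q$, and it is real for $r\ge0$.

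Let $r$ move up the imaginary axis. The angle $\theta=(T-1)\arccos y(r)$ varies continuously from $\pi(T-1)/T\in(\pi/2,\pi)$. With $n_j=-1+2j/(T-1)$, we have $r=\frac1T\sum_{j=0}^{T-1}\cos(n_j\theta)$, so
$$0=\operatorname{Re}r=\frac1T\sum_j\cos(n_j\operatorname{Re}\theta)\cosh(n_j\operatorname{Im}\theta).$$
If $\operatorname{Re}\theta=\pi/2$, this sum is positive. If $\operatorname{Re}\theta=\pi$, the two factors are oppositely ordered in $|n_j|$, and $\frac1T\sum_j\cos(\pi n_j)=-1/T$. Chebyshev's sum inequality then makes the sum negative. Thus $\operatorname{Re}\theta$ stays in $(\pi/2,\pi)$, and
$$\operatorname{Im}k=-\frac{|r|\operatorname{Re}\cos\theta}{1+|r|^2}\ge0.$$

The maximum principle for bounded harmonic functions gives $\operatorname{Im}k\ge0$ on the whole quadrant. As a function of $s=r^2$, $k$ is therefore a Pick function, real and analytic on $(0,\infty)$. Nevanlinna's representation writes it as an affine function of nonnegative slope plus a positive mixture of the functions $-1/(s+t)$, $t\ge0$, up to constants. Each of these is increasing and concave. ∎

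*Proof of Theorem II.2.* Put $\alpha=\mu^2/(\sigma^2T)$. The Gaussian $X=\widehat w(\omega)/(\sigma\sqrt T)$ has mean $\sqrt\alpha$, variance $1$ and pseudo-variance $re^{-i\theta}$. For $y>0$ and $\tau=y/(1+y)$, Gaussian integration gives $\mathbb Ee^{-y|X|^2}=(1-\tau)e^{\Lambda_\tau}$, where
$$\Lambda_\tau=-\tfrac12\log(1-\tau^2s)-\alpha\tau m_\tau,\qquad m_\tau=\frac{1-\tau x}{1-\tau^2s}.$$
Since $\log|X|^2=\int_0^\infty(e^{-y}-e^{-y|X|^2})\,dy/y$, we obtain
$$2\lambda(\omega)=\text{const}-\Phi(s,x),\qquad\Phi=\int_0^1(e^{\Lambda_\tau}-1)\frac{d\tau}\tau.\tag{7}$$
If $\mu=0$, then $\Phi$ depends only on $s$, has positive derivative, and equals $s/4+O(s^2)$. The zeros $j\pi/T$ of $r$ are simple, which settles this case.

Assume $\mu>0$. On the main lobe, view $\Phi$ as a function of $s$ and write
$$m_\tau=\frac{1-\tau s}{1-\tau^2s}+\tau\,\frac{1-s}{1-\tau^2s}\,(k-1).$$
The first term is concave. The second is a product of two nonnegative concave functions of opposite monotonicity, so it is concave too. Hence $\Lambda_\tau''>0$, and $\Phi''>0$ on $(0,1)$.

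As $s\to0$, we have $x\sim-\sqrt s\cos(\pi/T)$ and
$$\Phi(s,x)=\Phi(0,0)+\alpha x\int_0^1\tau e^{-\alpha\tau}d\tau+O(s).$$
So $\Phi$ initially decreases. Next, $0\le m_\tau\le k\le C$, and concavity gives $m_\tau'\le C$ for $s\ge1/2$. Therefore
$$\Phi'\ge\int_0^1e^{\Lambda_\tau}\Big(\frac{\tau}{2(1-\tau^2s)}-\alpha C\Big)d\tau\longrightarrow+\infty\quad(s\to1).$$
Thus $\lambda$ has a unique maximizer $\omega_*$ on the main lobe. It is interior and nondegenerate, and $\lambda'>0$ on $(0,\omega_*)$.

Because $\lambda(\pi-\omega)=\lambda(\omega)$, it remains to exclude $\omega\in(\pi/T,\pi/2]$. Set $\vartheta=(T-1)\omega-\pi\lfloor T\omega/\pi\rfloor\in[-\omega,\pi-\omega)$. Then
$$|r(\omega)|=\frac{\cos\vartheta+\sin\vartheta\cot\omega}{T},\qquad x(\omega)=|r(\omega)|\cos\vartheta.$$
The point $\omega_0=|\vartheta|/(T-1)$ lies in the main lobe. The same formula at $\omega_0$, together with $\cot\omega_0>\cot\omega\ge0$, gives $r(\omega_0)>|r(\omega)|$; this is immediate if $\vartheta=0$. So the main-lobe point with $r=|r(\omega)|$ has angle $\theta\in(|\vartheta|,\pi)$. It has the same $s$ as $\omega$, and a smaller $x$ unless $s=0$. Since $\Phi$ increases strictly with $x$ and $s=0$ is not optimal, $\omega$ is not a resonance. ∎

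### B. Estimates for the random factors

Write $p=\widehat w$, $p_l=\widehat w_l$, $W=p_1\cdots p_L$, $\ell=\log L$ and $M=\ell^3$. *With high probability* (w.h.p.) means with probability $1-O(\ell^{-2})$.

Fix $\omega\in(0,\pi)$. Let $d\le d_2$ be its distances to the two nearest zeros of $p$, each capped at $1$. For small $\eta>0$, put
$$\phi_\eta(z)=\frac{p'(z)}{p(z)}-\sum_{p(\zeta)=0,\ |\zeta-\omega|<\eta}\frac1{z-\zeta}.$$

**Lemma VI.2.** *For $t>0$ and small $r,\eta>0$:*

*(a) $\mathbb P(d\,d_2\le t)\le Ct^2$.*

*(b) $\mathbb E\log^2|p(z)/p(\omega)|\le Cr^2\log(1/r)$ if $|z-\omega|\le r$.*

*(c) $|\phi_\eta^{(j)}(z)|\le C\max(d,\eta)^{-j-1}$ if $|z-\omega|\le\eta/2$ and $j\le2$.*

*(d) $\mathbb E\phi_\eta(\omega)=g+O(\eta^2)$ and $\mathbb E\phi_\eta'(\omega)=-c+O(\eta)$.*

*(e) $\mathbb E[|\phi_\eta(\omega)|;d<\eta]=O(\eta^2)$. Given $d\ge\eta$, the covariance of $\phi_\eta(\omega)\in\mathbb R^2$ is $\pi\rho\log(1/\eta)\mathbf I+O(1)$.*

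*Proof.* Divide $p$ by the factors $z-\zeta$ of its at most two nearest zeros within distance $1$. The maximum principle on the disc of radius $2$ gives $|p(\omega)|\le C\|w\|\,d\,d_2$. The density of $w$ is at most a constant times that of $\mathcal N(0,2\sigma^2\mathbf I)$, under which $w/\|w\|$ is uniform on the sphere. Since $w\mapsto p(\omega)$ has real rank two, (a) follows.

We have $p'/p=\sum_{j=1}^{T-1}-i/(1-e^{i(z-\zeta_j)})$, where the $\zeta_j$ are the zeros modulo $2\pi$. Hence, for a small fixed $r_0$,
$$\frac{p'(z)}{p(z)}=\sum_{|\zeta-\omega|<r_0}\frac1{z-\zeta}+O(1)\qquad(|z-\omega|\le r_0/2).\tag{8}$$
The sum has at most $T-1$ terms, and the remainder is holomorphic with a deterministic bound. This proves (c). The zeros have a smooth mean density in this disc. So, by Cauchy–Schwarz, the expectation in (b) is at most
$$Cr^2+C\int_{|\zeta-\omega|<r_0}\log^2\Big|\frac{z-\zeta}{\omega-\zeta}\Big|\,d^2\zeta\le Cr^2\log(1/r).$$

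For $|z-\omega|\le\eta/2$, use $\mathbb E[p'/p]=2\partial\lambda$ and $\int_{|\zeta-\omega|<\eta}d^2\zeta/(z-\zeta)=\pi\overline{(z-\omega)}$. This gives
$$\mathbb E\phi_\eta(z)=2\partial\lambda(z)-\pi\rho\,\overline{(z-\omega)}+O(\eta^2)=g-c(z-\omega)+O(\eta^2).$$
The left side is holomorphic, so Cauchy's estimate gives (d).

If $d<\eta$, then $|\phi_\eta(\omega)|\le C/d_2$. Also $\mathbb P(d<\eta,d_2\le t)\le C\eta^2t^2$ by (a). This proves the first part of (e). For the second, expand $|\phi_\eta(\omega)|^2$ and $\phi_\eta(\omega)^2$ using (8). The diagonal terms have expectations $2\pi\rho\log(1/\eta)+O(1)$ and $O(1)$, respectively. All other terms are $O(1/(d\,d_2))$, which is integrable by (a). The event $d<\eta$ contributes $O(1)$ by (c). ∎

**Lemma VI.3.** *Let $f$ be a random entire function and $S=\log|f|-m$, with $m$ deterministic and $C^2$. Suppose that $|\Delta m|\le A$ and $\mathbb E|S|\le B$ on a disc of radius $2r$. On the concentric disc of radius $r$, for $0<\epsilon\le1$ and $t>0$,*
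$$\mathbb P(\sup S>A\epsilon^2r^2+t)\le\frac{4B}{\epsilon^2t}.$$

*Proof.* The function $S+A|z|^2/4$ is subharmonic. Averaging over discs of radius $\epsilon r$ gives $\sup S\le A\epsilon^2r^2+(\pi\epsilon^2r^2)^{-1}\int|S|$, with the integral over the large disc. Apply Markov's inequality. ∎

**Lemma VI.4.** *Let $S(z)=\log|W(z)/W(\omega)|-L(\lambda(z)-\lambda(\omega))$ and $\epsilon>0$. For sufficiently small $r_1$, w.h.p.:*

*(a) $S(z)\le\epsilon\max(L|z-\omega|^2,M^2)$ for $|z-\omega|\le r_1$.*

*(b) $S(z)\le\epsilon\max(L|z-\omega|,1)$ for $|z-\omega|\le r_1$.*

*(c) $\log|W|\le L(\lambda+\epsilon)$ on $[0,\pi]$, and $\log|W(\omega)|\ge L(\lambda(\omega)-\epsilon)$.*

*Proof.* For $r\ge1/L$, Lemma VI.2(b) and independence allow $A=O(L)$ and $B=O(r\sqrt{L\ell})$ in Lemma VI.3. The threshold $\epsilon Lr^2/4$ is exceeded with probability $O(\sqrt\ell/(r\sqrt L))$. Summing over dyadic $r\ge M/\sqrt L$ proves (a). The threshold $\epsilon Lr/2$ is exceeded with probability $O(\sqrt{\ell/L})$. Summing over $O(\ell)$ dyadic radii proves (b).

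The real part of $p(z)$ is Gaussian with variance at least $\sigma^2$. So every moment of $\log|p(z)|$ is locally bounded in $z$. Consequently $\lambda$ is continuous, and $\mathbb E\big|\log|W|-L\lambda\big|=O(\sqrt L)$ on compact sets. The sub-mean inequality for $\log|W|$ on discs of small fixed radius, with Markov's inequality, proves (c). ∎

### C. The Poisson model

The logarithmic derivative of the product in (2) is a random Weierstrass zeta function. Its construction and translation behavior are studied by Sodin, Wennman and Yakir [12]; we reprove the few facts needed. Parametrizing a maximizer by a linear tilt is familiar from Groeneboom's work [13].

For $b=\beta+i\gamma$, let $f_b$ be $F_\Xi(u)e^{bu}$ normalized in $L^2(\mathbb R)$. Let $U=U(\beta)$ be the largest maximizer of $|f_b|$.

**Lemma VI.5.** *These objects exist almost surely, and:*

*(a) $Z\ge0$ and $\mathbb EZ=\kappa$.*

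*(b) $\mathbb E\int_{\mathbb C}|\langle f_b,\varphi\rangle|^2d^2b=2\pi\kappa\|\varphi\|^2$ for all $\varphi\in L^2(\mathbb R)$.*

*(c) $f_b(U+u)$ is proportional to $e^{-itu}F_{\Xi-U}(u)$ for a real $t$. Let $b\sim\mathcal N(0,v\mathbf I)$ be independent of $\Xi$, and let $v\to\infty$. Then $(F_{\Xi-U},U/\sqrt v,t/\sqrt v)$ converges in law in $L^2(\mathbb R)\times\mathbb R^2$ to*
$$\big(F_{\Xi^*},\ N_1/\kappa,\ N_2+N_1\operatorname{Im}c/\kappa\big),$$
*where $N_1,N_2$ are standard Gaussians, independent of each other and of $\Xi^*$.*

*Proof.* The sums $\sum_{1<|\xi|<r}\xi^{-2}$ form an $L^2$-bounded martingale, and $\sum_{|\xi|>1}|\xi|^{-3}<\infty$. So (2) converges locally uniformly, and
$$(\log F_\Xi)''(u)=-c-\lim_{r\to\infty}\sum_{|\xi|<r}(u-\xi)^{-2}.$$
Moving the center of the disc changes $o(r^2)$ terms, each $O(r^{-2})$. Therefore, for all real $s$,
$$F_{\Xi-s}(u)=\frac{F_\Xi(s+u)}{F_\Xi(s)}\,e^{-uF_\Xi'(s)/F_\Xi(s)}.\tag{9}$$

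*Growth.* By Jensen's formula, $S(u)=\log|F_\Xi(u)|+\frac12\operatorname{Re}(cu^2)-\frac12\pi\rho|u|^2$ is centered. Let $r\ge2$ and $|u|\le2r$. The points with $|\xi|<1$ contribute $O(r)$ to $\mathbb E|S(u)|$. The others contribute a variance
$$\rho\int_{|\xi|\ge1}\big(\log|1-u/\xi|+\operatorname{Re}(u/\xi)\big)^2d^2\xi=O(r^2\log r).$$
So $\mathbb E|S(u)|\le Cr\sqrt{\log r}$, and Lemma VI.3 gives
$$\mathbb P\Big(\sup_{|u|\le r}S>\epsilon r^2\Big)\le C_\epsilon\frac{\sqrt{\log r}}r.\tag{10}$$
On $\mathbb R$, put $V=\log|F_\Xi|=-\kappa u^2/2+S$. By Borel–Cantelli, almost surely $V(u)\le-\kappa u^2/2+o(u^2)$, and $V(u)=-\kappa u^2/2+o(u^2)$ along $u=\pm n^2$. Hence $f_b$ and $U$ exist. Comparing with the point $\pm n^2$ nearest to $\beta/\kappa$ shows that $U(\beta)\sim\beta/\kappa$ as $|\beta|\to\infty$.

*Change of variables.* The function $U$ is increasing, and the maximizer is unique for all but countably many $\beta$. By (9), a point $s$ maximizes $V(u)+\beta u$ exactly when $\beta=-V'(s)$ and $|F_{\Xi-s}|\le1$ on $\mathbb R$. At such a point, $0\le-V''(s)=Z(\Xi-s)$. The area formula gives, for measurable $\chi\ge0$,
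$$\int\chi(U(\beta))\,d\beta=\int\chi(s)Z(\Xi-s)\,ds.\tag{11}$$
In particular, $\int_0^nZ(\Xi-s)\,ds\sim\kappa n$. The Poisson process is ergodic under real translations, so Birkhoff's theorem proves (a).

By (9), (11) and stationarity, for every real $u$,
$$\mathbb E\int|f_\beta(u)|^2d\beta=\mathbb E\Big[Z(\Xi)\int\frac{|F_\Xi(u-s)|^2}{\|F_\Xi\|^2}ds\Big]=\kappa.$$
Plancherel's theorem in $\gamma$ now proves (b).

*Limit law.* Equation (9) gives the proportionality in (c), with $t=-\gamma-\operatorname{Im}(F_\Xi'/F_\Xi)(U)$. For bounded measurable $\Psi$, (11) and Birkhoff's theorem give, almost surely,
$$\frac1y\int_0^y\Psi(\Xi-U(\beta))\,d\beta\longrightarrow\mathbb E\Psi(\Xi^*)\qquad(y\to\pm\infty).$$
Approximating the Gaussian density by step functions shows that $(F_{\Xi-U},b/\sqrt v)$ converges to an independent pair.

It remains to locate $t$. For real $s$, we have
$$\mathbb E\big|(F_\Xi'/F_\Xi)(s)+(c-\pi\rho)s\big|\le C\sqrt{\log(2+|s|)}.$$
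Indeed, the sum of $1/(s-\xi)+1/\xi$ over large discs has mean $\pi\rho s$. Points within distance $1$ of $0$ or $s$ contribute $O(1)$ in $L^1$, and the others have variance $O(\log(2+|s|))$. Let $E_s$ be the event that the displayed modulus exceeds $\epsilon\sqrt v$. For fixed $K$, (11) gives
$$\mathbb P(E_U,\ |U|\le K\sqrt v)\le\frac1{\sqrt{2\pi v}}\int_{|s|\le K\sqrt v}\mathbb E[\mathbf 1_{E_s}Z(\Xi-s)]\,ds\longrightarrow0,$$
since $\mathbb P(E_s)\to0$ uniformly and $Z$ is integrable. Thus $t=-\gamma+U\operatorname{Im}c+o(\sqrt v)$ in probability, which proves (c). ∎

### D. Coupling and limiting shapes

We use Yurinskii's coupling [14, Chapter 10]. Let $X_l$ be independent centered vectors of fixed dimension, and suppose that $\epsilon=\delta_0^{-3}\sum_l\mathbb E|X_l|^3\le1/2$. Their sum can be coupled to a centered Gaussian vector of the same covariance so that the two differ by more than $3\delta_0$ with probability $O(\epsilon\log(1/\epsilon))$.

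**Lemma VI.6.** *Let $\psi$ be of peak type, $\omega\in\Omega_\psi$, and $v=\frac12\pi\rho\log L$. On an enlarged space, there are a Poisson process $\Xi$ of intensity $\rho$, a vector $G$ independent of $\Xi$, an event $A$ determined by $G$, and a complex variable $b$, such that:*

*(a) $\mathbb P(A)\to q_\omega>0$.*

*(b) Given $(\Xi,G)$, $b$ is Gaussian. Its covariance is deterministic and equals $v(\mathbf I+o(1))$. Its mean is $o(\sqrt v)$ in probability.*

*(c) W.h.p., $A$ occurs exactly when $\varpi=\omega$. In that case, a scalar multiple of $e^{-g\sqrt Lu}\widehat h(\omega+u/\sqrt L)$ is within $O(\ell^{-2})$ of $f_b$ in $L^2(\mathbb R)$, and has norm $O(\ell^{-2})$ on $|u|>M$.*

*Proof.* Put $R=\ell^{20}$ and $\eta=R/\sqrt L$. Note that $g$ is purely imaginary here.

*Nearby zeros.* Call a layer *near* if $d<\eta$. By Lemma VI.2(a), this has probability $O(\eta^2)$, while $d_2<\eta$ has probability $O(\eta^4)$. Generate the layers in two stages. First draw i.i.d. $\tilde p_1,\dots,\tilde p_L$ conditioned on $d\ge\eta$. Independently, select the near layers and replace them by draws conditioned on $d<\eta$.

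The rescaled zeros $\xi=\sqrt L(\zeta-\omega)$ with $|\xi|<R$ depend only on the second stage. Their mean density is $\rho+O(\eta)$. By Le Cam's Poisson approximation, they coincide with the points of a Poisson process $\Xi$ in that disc, except with probability $O(L\eta^3)$. We may take $\Xi$ independent of the $\tilde p_l$.

*Distant zeros.* Center the i.i.d. vectors
$$L^{-1/2}\Big((\tilde p_l'/\tilde p_l)(\omega),\ (\log|\tilde p_l(\omega')|)_{\omega'\in\Omega_\psi}\Big).$$
By Lemma VI.2(a,c), their third absolute moments sum to $O(1/R)$. Yurinskii's coupling with $\delta_0=\ell^{-5}$ yields a Gaussian vector $(B,G)$, independent of $\Xi$.

Restoring the near layers and the unconditional means costs $O(\sqrt L\eta^{3/2})$ in $L^1$. This follows from Lemma VI.2(d,e) for the first coordinate and from Hölder's inequality for the others. Hence, w.h.p.,
$$L^{-1/2}\sum_l\phi_{\eta,l}(\omega)=g\sqrt L+B+O(\ell^{-5}),\tag{12}$$
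$$\log|W(\omega')|=L\lambda(\omega)+\sqrt L\,\big(G_{\omega'}+O(\ell^{-5})\big)\quad(\omega'\in\Omega_\psi).\tag{13}$$

The covariance of $G$ tends to that in Definition II.3, which is nonsingular. Indeed, as $w$ approaches $(1,-2\cos\omega',1,0,\dots,0)$, only the coordinate $\log|p(\omega')|$ diverges, so no nontrivial linear combination is constant. Let $A$ be the event that $G_\omega$ is the largest coordinate. This gives (a).

By Lemma VI.2(e), $B$ has covariance $v(\mathbf I+o(1))$. Its covariance with $G$ is bounded, because $(p'/p)(\omega)\in L^{3/2}$. Put
$$b=B-\sum_{\xi\in\Xi,\,|\xi|<R}1/\xi.$$
The sum is $O(\sqrt{\log R})=o(\sqrt v)$ in $L^1$. Gaussian conditioning gives (b).

*The window $|u|\le M$.* We have the exact factorization
$$\frac{W(\omega+u/\sqrt L)}{W(\omega)}=\prod_{|\xi|<R}\Big(1-\frac u\xi\Big)\exp\sum_l\int_\omega^{\omega+u/\sqrt L}\phi_{\eta,l}.$$
Expand the integrals to second order. By Lemma VI.2(a,c,d), $L^{-1}\sum_l\phi_{\eta,l}'(\omega)=-c+O(1/R)$ in $L^2$. The supremum of the Taylor remainder is $O(M^3/R)$ in $L^1$. The same bound holds for the logarithm of the part of (2) with $|\xi|\ge R$. Combine these facts with (12) and the Lipschitz condition on $\widehat\psi$. W.h.p., uniformly in the window,
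$$\frac{\widehat h(\omega+u/\sqrt L)}{\widehat h(\omega)}=e^{g\sqrt Lu}F_\Xi(u)e^{bu}\big(1+O(\ell^{-2})\big).\tag{14}$$

*The tails.* W.h.p., the coordinates of $G$ are at least $\ell^{-2}$ apart. By (13), $A$ then coincides with $\{\varpi=\omega\}$. On this event, $|W(\omega')|\le e^{-L^{1/3}}|W(\omega)|$ at every other point of $\Omega_\psi$. Apply Lemma VI.4(a) around each point of $\Omega_\psi$, and Lemma VI.4(c) on the rest of the support. The left side of (14) then has energy $O(e^{-\kappa M^2/4})$ on $|u|>M$.

The same bound holds w.h.p. for $F_\Xi e^{bu}$, by (10) and $\mathbb E|b|=O(\sqrt\ell)$. Finally, Jensen's inequality gives
$$\int_{-1}^1|F_\Xi e^{bu}|^2du\ge2\exp\int_{-1}^1\log|F_\Xi|\,du.$$
The exponent is an integrable random variable, so this is at least $e^{-\ell^2}$ w.h.p. Since $M^2=\ell^6$, both tails are negligible, and (14) proves (c). ∎

*Proof of Theorem II.5.* By Lemma VI.6(a,b), the law of $(\Xi,b)$ given $A$ is within $o(1)$ in total variation of the product law in Lemma VI.5(c). Apply that lemma and Lemma VI.6(c), with $\omega_L=\omega+U/\sqrt L$ and $t_L=-L\operatorname{Im}g+t\sqrt L$. ∎

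*Proof of Theorem II.6.* Take $\eta=L^{-2/3}$. With probability tending to one, no layer has a zero within $\eta$ of $a$. For bounded $u$, Lemma VI.2(c) then gives
$$\log\frac{W(a+u/L)}{W(a)}=\frac uL\sum_l\frac{p_l'(a)}{p_l(a)}+O\Big(L^{-2}\sum_l\max(d_l,\eta)^{-2}\Big).$$
The error has mean $O(\ell/L)$. By the law of large numbers, the right side tends to $gu$ in probability. So (4) holds on bounded intervals, with $K_L=L^\nu/(KW(a))$.

Near $a$, $\widehat\psi$ vanishes on the side where $\lambda>\lambda(a)$. On the other side, Lemma VI.4(b) bounds the rescaled filter by $C|u|^\nu e^{-|\lambda'(a)u|/2}$ for $|u|\le r_1L$. Lemma VI.4(c) makes the remaining energy exponentially small. ∎

### E. Feature diversity

*Proof of Proposition III.1.* Put $m(y)=\mu^2+\sigma^2\sum_{t=0}^{T-1}e^{-ity}$. Then $\mathbb E[W(\omega)\overline{W(\omega')}]=m(\omega-\omega')^L$, and $\mathbb E\|h\|^2=m(0)^L\|\psi\|^2$. By Parseval's identity and the boundedness of $\widehat\psi,\widehat\psi'$, the ratio is at most $C\int_{-\pi}^\pi|m(y)/m(0)|^{2L}dy$. Since $|m(y)/m(0)|\le e^{-\epsilon y^2}$ on this interval for some $\epsilon>0$, the claim follows. ∎

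*Proof of Theorem III.2.* Apply Lemma VI.6 independently to the two channels. If they select different frequencies, then $\cos^2=O(\ell^{-4})$ w.h.p. If both select $\omega$, their common factor $e^{g\sqrt Lu}$ cancels. Hence
$$\mathbb E\cos^2(h,h')=\sum_{\omega\in\Omega_\psi\cap\Omega_{\psi'}}\mathbb E\big[\mathbf 1_A\mathbf 1_{A'}|\langle f_b,f'_{b'}\rangle|^2\big]+O(\ell^{-2}).\tag{15}$$

Fix $\omega$. For a real kernel $\chi(\Xi,b)$ that is integrable and square integrable, define the operator
$$D[\chi]=\mathbb E\int\chi(\Xi,b)\,\langle\,\cdot\,,f_b\rangle f_b\,d^2b.$$
Expand its squared Hilbert–Schmidt norm using two independent copies of $\Xi$. The inequality $2\chi\chi'\le\chi^2+\chi'^2$ and Lemma VI.5(b) give
$$\|D[\chi]\|_{\rm HS}^2\le2\pi\kappa\,\mathbb E\int\chi^2\,d^2b.\tag{16}$$

The summand in (15) is $\operatorname{Tr}(D[\chi_L]D[\chi'_L])$, where $\chi_L(\Xi,b)\,d^2b=\mathbb P(A,\,b\in d^2b\mid\Xi)$. Let $n_v$ be the density of $\mathcal N(0,v\mathbf I)$. Lemma VI.6(a,b) and bounded convergence give $\mathbb E\int(\chi_L-q_\omega n_v)^2=o(1/v)$. By (16), the summand is therefore
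$$q_\omega q'_\omega\|D\|_{\rm HS}^2+o(1/v),\qquad D=D[n_v].$$
Since $\int n_v^2=1/(4\pi v)$, (16) also gives $\|D\|_{\rm HS}^2\le\kappa/(2v)$.

For the lower bound, we use the coherent-state argument of Berezin and Lieb [15]. Put $e_{x,y}(u)=\pi^{-1/4}e^{-(u-x)^2/2-iyu}$ and $H(x,y)=\langle De_{x,y},e_{x,y}\rangle/(2\pi)$. Moyal's identity and Cauchy–Schwarz give
$$\|D\|_{\rm HS}^2=\frac1{2\pi}\iint\|De_{x,y}\|^2dx\,dy\ge2\pi\iint H^2.$$
The function $H$ is the probability density of $(U,t)+Y$, where $Y$ is sampled from the normalized spectrogram of $F_{\Xi-U}$. By Lemma VI.5(c), $Y$ is tight. So $vH(\sqrt v\,\cdot)$ converges weakly to a Gaussian density whose covariance has determinant $\kappa^{-2}$. That density has squared $L^2$ norm $\kappa/(4\pi)$. Weak lower semicontinuity yields $\liminf v\|D\|_{\rm HS}^2\ge\kappa/2$.

Thus $\|D\|_{\rm HS}^2\sim\kappa/(2v)=\kappa/(\pi\rho\log L)$. Substitution in (15) proves (5). ∎

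*Proof of Corollary III.3.* Apply Theorem II.6 to both channels, and use $\int_0^\infty u^ne^{-2|\lambda'(a)|u}du=\Gamma(n+1)/(2|\lambda'(a)|)^{n+1}$ for $n=\nu+\nu'$, $2\nu$ and $2\nu'$. ∎
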